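\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\ML}{{\rm ML}}
\newcommand{\SC}{{\rm SC}}

\begin{document}
\title{Maximum-Likelihood Decoding of Polar Codes:\\ Scaling Exponent at Small Error Probability\\ and Limits on Execution Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how much maximum-likelihood (ML) decoding can gain over successive cancellation (SC) decoding for polar codes with the $2\times2$ kernel. Consider any binary memoryless symmetric channel with capacity in $(0,1)$, polar codes of length $n$ designed for that channel, and a fixed block error probability below a universal constant. We show that the gaps to capacity under the two decoders differ by a factor $O(\log^2 n)$. The two decoders therefore have the same scaling exponent. The converse extends to dynamic frozen bits and, with a smaller constant, to a fixed list size or a cyclic redundancy check of fixed length. We then answer a question of Jamali, Soleymani, and Mahdavifar on coded distributed computing, where binary random linear codes are within $O(\log n/n)$ of the optimal normalized execution time. For polar codes of rate $R$ designed for erasure probability $1-R$, the corresponding gap is $(\log n)^{-1+o(1)}$ under either decoder. Tuning the design parameter reduces the gap to $O(n^{-0.27})$, but it is $\Omega(n^{-1/3})$, even under ML decoding, for every sequence of design parameters tending to $1-R$.
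\end{abstract}

\section{Introduction}
Erasure codes protect a distributed computation against slow servers. A linear job is split into $k$ tasks, these are encoded into $n$ tasks, and the job ends once the returned results determine the answer \cite{lee}. Jamali, Soleymani, and Mahdavifar \cite{jsm} expressed the average execution time as an integral of the failure probability of the code over erasure channels; see also \cite{smj}. Maximum distance separable (MDS) codes minimize this time. After multiplying the time by $n$, binary random linear codes are within $O(\log n/n)$ of the minimum.

Polar codes \cite{arikan} are attractive in this setting because their encoder and successive cancellation (SC) decoder are fast and work on real-valued data \cite{bartan}. However, the simulations in \cite{jsm} for rate $R$ and design erasure probability $1-R$ show a persistent gap to MDS codes, even under maximum-likelihood (ML) decoding. The authors attributed it to the scaling exponent of polar codes. They closed by asking whether polar codes with the $2\times2$ kernel are asymptotically optimal in the same sense as random linear codes.

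This leads to a basic question about polar codes. A family of codes has scaling exponent $\kappa$ if its gap to capacity at a fixed block error probability is $n^{-1/\kappa+o(1)}$. Random codes have $\kappa=2$. For polar codes under SC decoding the exponent is finite \cite{gx,hau}. It is at least $3.579$ when the error probability is measured by the sum of the Bhattacharyya parameters \cite{hau}, at most $4.63$ in general \cite{wlvg}, and at most $3.639$ on the binary erasure channel (BEC) \cite{unified}. The lower bound says nothing about ML decoding, which list decoders approach in practice \cite{tv}. An ML decoder can use later frozen bits to repair unreliable information bits.

It is known that ML decoding does not improve the decay $2^{-n^{1/2+o(1)}}$ of the error probability at a fixed rate \cite{hku}. Mondelli, Hassani, and Urbanke \cite{list} proved that a list of fixed size does not change the ML scaling exponent, without identifying that exponent. Exponents close to $2$ are attained with large kernels \cite{fhmv,gry}. Reed--Muller codes, which use different rows of the same matrix as polar codes, were recently shown to have optimal scaling on the BEC \cite{rm}. To our knowledge, it has remained open whether ML decoding improves the scaling exponent of Ar{\i}kan's codes.

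In this work, we show that it does not, provided the target error probability is below a universal constant. For every binary memoryless symmetric (BMS) channel with capacity in $(0,1)$ and polar codes designed for it, the ML and SC gaps to capacity agree up to a factor $O(\log^2n)$ (see Theorem~\ref{main} and Corollary~\ref{same}). We then return to coded computing. With design parameter $1-R$, the normalized gap to MDS codes tends to zero, but only as $(\log n)^{-1+o(1)}$ (see Theorem~\ref{matched}). This is much slower than the scaling exponent suggests, and it answers the question of \cite{jsm} in the negative. Finally, among design parameters tending to $1-R$, the best gap has order between $n^{-1/3}$ and $n^{-0.27}$ (see Theorem~\ref{tuned}).

The proof starts from the fact that ML decoding has no advantage after the last frozen bit, which has been used to bound list sizes \cite{hashemi}. We show that if any information bit is unreliable, then so is one located after the last frozen bit. This bounds the largest Bhattacharyya parameter in the information set, though not the sum. A drift argument, combined with the lower bound of \cite{hau} on the unpolarized mass, shows that this weaker constraint already costs almost as much rate. The last theorem also compares information bits with capacity on a final segment of indices, a balance related to the one studied in \cite{cp}.

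\section{System Model}
Throughout, $n=2^m$ and $\log$ has base $2$. We write $\E[X;F]$ for the expectation of $X$ times the indicator of the event $F$.

\subsection{Polar Codes}
Let $W$ be a BMS channel with capacity $I(W)\in(0,1)$, entropy $H(W)=1-I(W)$, and Bhattacharyya parameter $Z(W)$. One polarization step produces BMS channels $W^-$ and $W^+$. We use the following standard facts \cite{arikan}, \cite[Ch.~4]{ru}:
\begin{align}
&H(W^-)+H(W^+)=2H(W),\qquad H(W)^2\le H(W^+)\le H(W),\label{H}\\
&Z(W^+)=Z(W)^2,\qquad Z(W)\le Z(W^-)\le 2Z(W)-Z(W)^2,\label{Z}\\
&Z(W)^2\le H(W)\le Z(W).\label{HZ}
\end{align}
The error probability of a uniform bit sent over $W$ is at least $Z(W)^2/4$.

The rows of $\mathbf G_n=\left[\begin{smallmatrix}1&0\\1&1\end{smallmatrix}\right]^{\otimes m}$ are indexed by words $i\in\{-,+\}^m$ in lexicographic order, with $-$ before $+$. For a word $v$, the channel $W^v$ is obtained by applying its letters from left to right. Put $Z_v=Z(W^v)$. The \emph{block} $[v]$ is the set of indices beginning with $v$. Suppose that the inputs of $\mathbf G_n$ are uniform and those preceding a block $[v]$ of size $D$ are revealed. By the recursive structure of $\mathbf G_n$, the $D$ inputs in the block are then observed, after multiplication by $\mathbf G_D$, through $D$ independent copies of $W^v$.

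A \emph{polar code for $W$} has an information set $\cA$ consisting of $k$ indices with the smallest $Z_i$, ties being broken arbitrarily. The information bits are independent and uniform. The other bits are frozen to zero or, in the case of \emph{dynamic frozen bits}, to fixed functions of the preceding bits. The SC error probability is at most $\sum_{i\in\cA}Z_i$. A decoder with list size $L$ outputs at most $L$ messages and errs if none is correct.

Let $H_m$ and $Z_m$ be the entropy and Bhattacharyya parameter after $m$ independent uniformly random polarization steps. By \eqref{H}, $H_m$ is a martingale. The \emph{unpolarized mass} is
\[
u_m=\E[H_m(1-H_m)].
\]

\subsection{Execution Time}
For $W={\rm BEC}(x)$, entropy and Bhattacharyya parameter coincide. The steps $+$ and $-$ act as $z\mapsto z^2$ and $z\mapsto2z-z^2$. We write $Z_i(x)$ and $u_m(x)$. Exchanging $+$ and $-$ in $i$ gives an index $\bar\imath$ with
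\begin{equation}\label{mirror}
Z_{\bar\imath}(1-x)=1-Z_i(x).
\end{equation}

Restrict $\mathbf G_n$ to the unerased columns, and call index $i$ \emph{erased} if row $i$ then lies in the span of the later rows. Over any field, this event is computed from the erasure pattern by a complete binary tree, with AND gates on the levels marked $+$ and OR gates on those marked $-$. Its probability is $Z_i(x)$. SC decoding fails when an index of $\cA$ is erased. ML decoding fails when the restricted rows indexed by $\cA$ are dependent. Our results on execution time use only these facts, so they hold over $\mathbb F_2$ and over $\mathbb R$.

Fix $R\in(0,1)$, and put $k=\lfloor Rn\rfloor$ and $\epsilon=1-R$. As in \cite{jsm}, the servers have independent run times with tail $e^{-\mu(kt-1)}$ for $t\ge1/k$, where $\mu>0$ is fixed. Let $P_e(x)$ be the probability of decoding failure over ${\rm BEC}(x)$. By \cite[Lemma~1]{jsm}, the normalized gap to MDS codes is
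\[
g\triangleq nT_{\rm avg}-nT^{\rm MDS}_{\rm avg}=\frac{n}{\mu k}\int_0^1\frac{P_e(x)-P_e^{\rm MDS}(x)}{x}\,dx,
\]
where $P_e^{\rm MDS}(x)=\Pr({\rm Bin}(n,x)>n-k)\le P_e(x)$. By Chebyshev's inequality, both $\int_0^\epsilon P_e^{\rm MDS}(x)\,dx/x$ and $\int_\epsilon^1(1-P_e^{\rm MDS}(x))\,dx/x$ are $O(n^{-1/2})$. Hence
\begin{equation}\label{gap}
g=\frac{n}{\mu k}\int_0^\epsilon\frac{P_e(x)}{x}\,dx+O(n^{-1/2}).
\end{equation}
For both decoders, $P_e$ is nondecreasing and $P_e(x)\le nx$. Splitting the integral at $n^{-2}$ and $\epsilon-\Delta$ gives, for $0<\Delta\le\epsilon/2$,
\begin{equation}\label{gapup}
g=O\big(\Delta+mP_e(\epsilon-\Delta)+n^{-1/2}\big).
\end{equation}

\section{Fundamental Limits}
The first lemma shows that one unreliable information bit bounds the error probability of every decoder away from zero.

\begin{lemma}\label{last}
Let $\theta\in(0,1)$ and $L\ge1$, and let $D\in\{1,2,4,\dots\}$ be minimal with $2^D>L$. Assume that $n\ge D$ and $DZ(W)^{n/D}\le\theta$. Consider a polar code for $W$, possibly with dynamic frozen bits, such that $Z_i>\theta$ for some $i\in\cA$. Then every decoder with list size $L$ has error probability at least $(\theta/(3D))^{4D}$.
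\end{lemma}
\begin{proof}
Let $f$ be the last index with $Z_f>\theta$. Every later index has parameter at most $\theta$, and hence belongs to $\cA$. Let $[v]$ be the block of size $D$ containing $f$. A step at most doubles the Bhattacharyya parameter, so $Z_v>\theta/D$. The all-plus word of the same length has parameter $Z(W)^{n/D}\le\theta/D$. Thus $v$ is not that word.

Write $v=w\,{-}\,{+}^t$. The next block is $[v']$ with $v'=w\,{+}\,{-}^t$. By \eqref{Z}, $Z_v\le2Z_w$ and $Z_{v'}\ge Z_w^2$. Therefore
\begin{equation}\label{next}
Z_{v'}\ge Z_v^2/4>\theta^2/(4D^2).
\end{equation}

Reveal all bits preceding $[v']$, and require the decoder only to list the $D$ bits in $[v']$. The unrevealed bits are all information bits, so they are independent and uniform. By channel symmetry, the optimal error probability does not depend on the revealed values. The task is therefore to list-decode $D$ uniform bits sent over independent copies of $W^{v'}$.

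Given the outputs, let $\pi_l$ be the smaller of the two posterior probabilities of the $l$-th bit. Each of the $2^D$ words has posterior probability at least $\prod_l\pi_l$, and the list omits at least one word. The error probability is thus at least
\[
\prod_{l=1}^D\E[\pi_l]\ge\Big(\frac{Z_{v'}^2}{4}\Big)^D\ge\Big(\frac{\theta^4}{64D^4}\Big)^D\ge\Big(\frac{\theta}{3D}\Big)^{4D}.\qedhere
\]
\end{proof}

Next, we determine the rate lost by using only indices with $Z_i\le\theta$. Define
\[
\gamma_m(\theta)=I(W)-\Pr(Z_m\le\theta),\qquad M_m(\theta)=\E[1-H_m;\,Z_m>\theta].
\]
Since $\E[1-H_m]=I(W)$,
\begin{equation}\label{split}
\gamma_m(\theta)=M_m(\theta)-\E[H_m;\,Z_m\le\theta].
\end{equation}
For constant $\theta$, the two terms might cancel. The following lemma excludes this when $\theta$ is small.

\begin{lemma}\label{mass}
There are universal constants $\theta_0\in(0,2^{-16}]$ and $K$ such that, for all sufficiently large $m$ and all $0<\theta\le\theta_0$,
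\begin{align}
&\E[H_m;\,Z_m\le\theta]\le u_m/4,\label{tail}\\
&u_m/2\le\tfrac23M_m(\theta)\le\gamma_m(\theta)\le M_m(\theta)\le2K\log^2(1/\theta)\,u_m.\label{chain}
\end{align}
The required size of $m$ is uniform for $I(W)$ in a compact subset of $(0,1)$. If $Z(W)>2^{-16}$, the bounds hold for all $m\ge0$.
\end{lemma}
\begin{proof}
Consider a channel with parameters $H$ and $Z$, and put $q=H(1-H)$. By \eqref{H}, its children have entropies $H\pm d$ with $0\le d\le q$. Their average value of $q$ is $q-d^2\ge3q/4$. Hence, as in \cite{hau},
\begin{equation}\label{slow}
u_{m+1}\ge\tfrac34u_m.
\end{equation}

Let $z_0=2^{-16}$. Put $V(z)=(\log(1/z))^{-2}$ for $0<z\le z_0$, and $V(z)=0$ otherwise. We claim that the parameters $Z^\pm$ of the children satisfy
\begin{equation}\label{drift}
\tfrac12\big(V(Z^-)+V(Z^+)\big)\le0.7\,V(Z)+q/z_0^2.
\end{equation}
If $Z\le z_0$, then $V(Z^+)=V(Z)/4$ and $V(Z^-)\le(16/15)^2V(Z)$, which suffices. If $z_0<Z\le\sqrt{z_0}$, the left side is at most $1/2$, while $q\ge Z^2(1-Z)\ge z_0^2/2$ by \eqref{HZ}. If $Z>\sqrt{z_0}$, the left side vanishes.

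Iterating \eqref{drift} and using \eqref{slow}, we obtain
\[
\E[V(Z_m)]\le0.7^mV(Z(W))+z_0^{-2}\sum_{t=1}^m0.7^{t-1}(4/3)^tu_m\le0.7^mV(Z(W))+20z_0^{-2}u_m.
\]
The first term vanishes if $Z(W)>z_0$. In any case it is at most $u_m$ for large $m$, because $u_m\ge(3/4)^mu_0$. Thus $\E[V(Z_m)]\le Ku_m$ with $K=21z_0^{-2}$.

Choose $\theta_0\le z_0$ with $K\theta_0\log^2(1/\theta_0)\le1/4$. On the event $Z_m\le\theta_0$ we have $H_m\le Z_m\le\theta_0\log^2(1/\theta_0)V(Z_m)$. This proves \eqref{tail}. It follows that $M_m(\theta)\ge u_m-u_m/4$, and then \eqref{split} gives the first three inequalities in \eqref{chain}. Finally, $Z_m>z_0$ implies $H_m>z_0^2$, so
\[
M_m(\theta)\le z_0^{-2}u_m+\Pr(\theta<Z_m\le z_0)\le z_0^{-2}u_m+\log^2(1/\theta)\,Ku_m.\qedhere
\]
\end{proof}

For a list size $L$, let $D$ be as in Lemma~\ref{last} and put $p_L=(\theta_0/(3D))^{4D}$. In particular, $p_1=(\theta_0/3)^4$ is a universal constant.

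\begin{theorem}[Gap to Capacity under Any Decoder]\label{main}
Let $W$ be a BMS channel with $0<I(W)<1$, and fix $L\ge1$. For all sufficiently large $n$, uniformly for $I(W)$ in a compact subset of $(0,1)$, the following hold.
\begin{enumerate}
\item If a polar code for $W$, possibly with dynamic frozen bits, has a decoder with list size $L$ and error probability less than $p_L$, then its rate is at most $I(W)-u_m/2$.
\item For every $p\in(0,1)$, there is a polar code for $W$ with $\sum_{i\in\cA}Z_i\le p$ and rate at least $I(W)-2K\log^2(n/p)\,u_m$.
\end{enumerate}
\end{theorem}
\begin{proof}
For large $n$ we have $DZ(W)^{n/D}\le\theta_0$. In the first part, Lemma~\ref{last} therefore gives $Z_i\le\theta_0$ for all $i\in\cA$. The rate is at most $I(W)-\gamma_m(\theta_0)$, and \eqref{chain} applies. For the second part, take $\cA=\{i:Z_i\le p/n\}$ and use \eqref{chain} with $\theta=p/n$.
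\end{proof}

Let $\delta^{\ML}(n,p)$ be $I(W)$ minus the largest rate of a polar code for $W$ whose ML block error probability is at most $p$. Define $\delta^{\SC}(n,p)$ in the same way.

\begin{corollary}[Equality of the Scaling Exponents]\label{same}
For every BMS channel with $0<I(W)<1$, every fixed $p\in(0,p_1)$, and all sufficiently large $n$,
\[
u_m/2\le\delta^{\ML}(n,p)\le\delta^{\SC}(n,p)\le4K\log^2(n/p)\,\delta^{\ML}(n,p).
\]
Thus $\log(1/\delta)/\log n$ has the same limit points for the two decoders. Moreover, $\delta^{\ML}(n,p)\ge n^{-1/3.579-o(1)}$.
\end{corollary}
\begin{proof}
The displayed inequalities follow from Theorem~\ref{main} and the optimality of ML decoding. By \cite{hau}, a polar code of rate below capacity with $\sum_{i\in\cA}Z_i\le p$ has gap to capacity at least $cn^{-1/3.579}$, where $c>0$ depends on $p$ and $I(W)$. Applying this to the code in the second part of Theorem~\ref{main} gives $u_m\ge n^{-1/3.579-o(1)}$.
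\end{proof}

\noindent\textbf{Remark 1.} The case $L=1$ covers SC list decoding with an arbitrarily large internal list, as long as one message is output. Larger $L$ covers a linear outer code with $r$ redundant bits, such as a cyclic redundancy check. Indeed, the concatenated code has $2^r$ cosets in the polar code. By channel symmetry, running its decoder on every coset gives a decoder for the polar code with list size $2^r$ and no larger error probability.

\smallskip
\noindent\textbf{Remark 2.} The value of $p_1$ given by the proof is extremely small. On the BEC, a failure probability of at most $10^{-6}$ already forces a gap to capacity of at least $u_m/11$ for large $n$. To see this, let $q=z(1-z)$ and $s=\sqrt q\le1/2$. Averaging over the two children sends $q$ to $q(1-q)$ and $s$ to $\rho s$, where
\[
\rho^2=\tfrac12\big(1-s^2+s\sqrt{2+s^2}\big),\qquad\text{so that}\qquad \rho-0.71\le\min\{s,\,0.157\}.
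\]
Also, $8s(0.29-s^2)$ is at least $s$ on $[0,0.4]$ and at least $0.16$ on $[0.4,0.5]$. Hence the average of $8q-s$ over the children is at least $0.71(8q-s)$. It follows that $\E\sqrt{Z_m(1-Z_m)}\le8u_m+0.71^m\le9u_m$ for large $m$. For $\theta=1/400$ this gives
\[
\gamma_m(\theta)\ge u_m-2\E[Z_m;\,Z_m\le\theta]\ge\big(1-18/\sqrt{399}\big)u_m\ge u_m/11.
\]
On the other hand, if some $i\in\cA$ has $Z_i>\theta$, then \eqref{next} with $D=1$ gives a failure probability above $\theta^2/4>10^{-6}$.

\section{Polar-Coded Distributed Computation}
In this section, $\cA$ is the information set of size $k$ for ${\rm BEC}(\epsilon_d)$, where $\epsilon_d$ is the design parameter. The frozen bits are zero. Positive constants $c$ and $C$ may depend on $R$ and $\mu$ and may change from line to line.

\subsection{The Design Parameter $\epsilon_d=1-R$}
On the BEC, the information bit used in Lemma~\ref{last} can be chosen so that its row has weight $O(\log n)$. The failure probability then decreases slowly as the channel improves.

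\begin{lemma}\label{light}
Let $\epsilon_d\to\epsilon$, and suppose that $Z_i(\epsilon_d)>\theta_0$ for some $i\in\cA$. For large $n$, there is an integer $1\le w\le Cm$ such that
\[
P_e^{\ML}(t\epsilon_d)\ge t^w\,\theta_0^2/4\qquad\text{for all }0\le t\le1.
\]
\end{lemma}
\begin{proof}
Call an index \emph{bad} if its parameter at $\epsilon_d$ exceeds $\theta_0$. All other indices belong to $\cA$. Let $j$ be maximal such that $[{+}^j]$ contains a bad index. Then $\theta_0<n\epsilon_d^{2^j}$, so $2^j\le Cm$. In particular, $j<m$ for large $n$.

Read from its last index backwards, $[{+}^j]$ consists of the blocks $S_a=[{+}^j\,{-}^a\,{+}]$ for $a=0,1,\dots,m-j-1$, and then the single index ${+}^j\,{-}^{m-j}$. The block $S_0$ has no bad index. Let $a$ be maximal such that none of $S_0,\dots,S_a$ has a bad index, and let
\[
i={+}^j\,{-}^a\,{+}\,{-}^{m-j-a-1}
\]
be the first index of $S_a$. This index and all later ones belong to $\cA$. ML decoding therefore fails whenever $i$ is erased, so $P_e^{\ML}(x)\ge Z_i(x)$ for every $x$.

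Let $z$ be the parameter of ${+}^j\,{-}^a$ at $\epsilon_d$. If $a=m-j-1$, then ${+}^j\,{-}^{m-j}$ is bad. Hence $2z>\theta_0$ and $Z_i(\epsilon_d)=z^2\ge\theta_0^2/4$.

Otherwise, $S_{a+1}$ contains a bad index. Its first index has the largest parameter in that block, and so is bad. Let $F$ be the map given by $m-j-a-2$ minus steps. It is increasing and concave, with $F(0)=0$. Since $2z^2-z^4\ge(2z-z^2)^2/2$ on $[0,1]$,
\[
Z_i(\epsilon_d)=F(2z^2-z^4)\ge\tfrac12F\big((2z-z^2)^2\big)>\theta_0/2.
\]

Finally, multiplying the input of a step by $t\in[0,1]$ multiplies its output by $t^2$ for a plus step, and by at least $t$ for a minus step. The word $i$ has $j+1$ plus signs. Thus $Z_i(t\epsilon_d)\ge t^wZ_i(\epsilon_d)$ with $w=2^{j+1}$.
\end{proof}

For the matching upper bound we use the theorem of Friedgut and Kalai \cite[Theorem~2.1]{fk}. There is a universal $c_1>0$ with the following property. Let a monotone event on $n$ independent Bernoulli$(x)$ variables be invariant under a transitive permutation group, and let $0<\eta<1/2$. If its probability exceeds $\eta$ at $x$, then it exceeds $1-\eta$ at $x+c_1\log(1/(2\eta))/\log n$, provided this number is at most $1$. The event that an index is erased is of this kind, because the automorphisms of the binary tree act transitively on its leaves.

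\begin{theorem}[Logarithmic Gap to MDS Codes]\label{matched}
Fix $R\in(0,1)$ and let $\epsilon_d=1-R$. For all sufficiently large $n$,
\[
\frac{c}{\log n}\le g^{\ML}\le g^{\SC}\le C\,\frac{(\log\log n)^2}{\log n}.
\]
\end{theorem}
\begin{proof}
By \eqref{chain} and \eqref{slow}, $\gamma_m(\theta_0)\ge c(3/4)^m>1/n$ for large $n$. Fewer than $k$ indices therefore have $Z_i(\epsilon)\le\theta_0$, and Lemma~\ref{light} applies. It gives $\int_0^\epsilon P_e^{\ML}(x)\,dx/x\ge\theta_0^2/(4w)$. The lower bound follows from \eqref{gap}.

By \eqref{mirror}, the same argument shows that fewer than $n-k$ indices have $Z_i(\epsilon)\ge1-\theta_0$. Hence
\begin{equation}\label{notone}
Z_i(\epsilon)<1-\theta_0\qquad(i\in\cA).
\end{equation}
Let $\Delta=C_0(\log m)^2/m$, with a constant $C_0$ to be chosen. Apply the Friedgut--Kalai theorem at $x=\epsilon-\Delta$ with $\eta=2^{-1-m\Delta/c_1}$, which is less than $\theta_0$ for large $m$. Together with \eqref{notone}, it yields
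\begin{equation}\label{each}
Z_i(\epsilon-\Delta)\le2^{-m\Delta/c_1}\qquad(i\in\cA).
\end{equation}

Most indices satisfy a much stronger bound. Measure lengths in the coordinate $\ln(z/(1-z))$. In this coordinate, the plus and minus maps have derivatives $2/(1+z)$ and $2/(2-z)$. Both are at least $1$, and their sum is at least $8/3$. So neither map shortens an interval, and at least one lengthens it by a factor of at least $4/3$.

Follow the images of $[\epsilon-\Delta,\epsilon]$ down the tree of words, and mark one such lengthening step at every node. Let $N=\lceil8\log m\rceil$. At most $m^N$ indices have fewer than $N$ marked steps. For every other index, the final interval has length at least $(4/3)^N\Delta\ge m^2$. If such an index lies in $\cA$, then \eqref{notone} gives $Z_i(\epsilon-\Delta)\le e^{-m^2}/\theta_0$. Using \eqref{each} for the remaining indices,
\[
P_e^{\SC}(\epsilon-\Delta)\le m^N2^{-m\Delta/c_1}+ne^{-m^2}/\theta_0\le m^{-2}
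\]
for a large enough $C_0$ and large $m$. The upper bound follows from \eqref{gapup}.
\end{proof}

\subsection{Tuning the Design Parameter}
We now allow $\epsilon_d$ to depend on $n$. Put $b_+=-\log0.827=0.2740\ldots$ and $b_-=-\log0.823=0.2810\ldots$. Uniformly for $z$ in a compact subset of $(0,1)$ and $h\ge0$,
\begin{equation}\label{rates}
c\,2^{-b_-h}\le u_h(z)\le C\,2^{-b_+h}.
\end{equation}
The lower bound is a rounded form of the BEC estimate behind the exponent $3.579$ in \cite[Sec.~III]{hau}. For the upper bound, \cite[Theorems~1 and~2]{unified} give $\delta^{\SC}(n,p)\le C_pn^{-1/3.639}$ on every BEC, with $C_p$ depending only on $p$. Theorem~\ref{main} transfers this bound to $u_m$.

We write $\gamma_h(z,\theta)$ and $M_h(z,\theta)$ when the process starts from ${\rm BEC}(z)$. The next lemma shows that shortening the process increases the rate loss by a power of $n$.

\begin{lemma}\label{short}
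Let $\epsilon_d\to\epsilon$ and $0<\theta\le\theta_0$, and suppose that $\omega\triangleq\log\log(1/\theta)<0.49m$. There is $c>0$, independent of $\theta$, such that for large $m$, all $0\le h\le0.97m$, and all $z\in[1/4,1/2]$,
\[
M_h(z,\theta)\ge n^c\,M_m(\epsilon_d,\theta/2).
\]
\end{lemma}
\begin{proof}
For $a\ge0$, let $B(l,a)=\Pr({\rm Bin}(l,1/2)\le a)$. Let
\[
\Phi(l,a)=l\big(1-h_2(\min\{a/l,1/2\})\big),\qquad\Phi(0,a)=0,
\]
where $h_2$ is the binary entropy function. The function $\Phi$ is homogeneous of degree one, nonincreasing in $a$, and uniformly continuous on $[0,1]\times[0,\infty)$. The usual binomial estimates give $B(l,a)=2^{-\Phi(l,a)+o(m)}$, uniformly for $l\le m$. Define
\[
\Lambda=\min_{0\le s\le m}\big(b_+s+\Phi(m-s,\omega)\big).
\]
Considering $s\ge0.01m$ and $s<0.01m$ separately shows that $\Lambda\ge cm$.

We first bound $M_m(\epsilon_d,\theta/2)$ from above. Fix $\eta>0$. Choose $0<\zeta<\min\{\epsilon/2,1/4\}$ so that $\log(x/(x-1))\le\eta$ for $x\ge\log(1/\zeta)$. Let $s\le m$ be the last time with $Z_s\ge\zeta$. The event $s=m$ contributes at most $u_m(\epsilon_d)/\zeta$.

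If $s<m$, then $\zeta\le Z_s<\sqrt\zeta$. For each fixed $s$, this has probability at most $2u_s(\epsilon_d)/\zeta$. From time $s+1$ on, $\log\log(1/Z)$ is positive, rises by $1$ at a plus step, and falls by at most $\eta$ at a minus step. So $Z_m>\theta/2$ requires that at most $\omega+2+\eta m$ of the last $m-s$ steps are plus steps. These steps are independent of $Z_s$. Hence
\[
M_m(\epsilon_d,\theta/2)\le\frac2\zeta\sum_{s=0}^mu_s(\epsilon_d)\,B(m-s,\omega+2+\eta m).
\]
Since $\eta$ is arbitrary, \eqref{rates} gives
\begin{equation}\label{Mup}
M_m(\epsilon_d,\theta/2)\le2^{-\Lambda+o(m)}.
\end{equation}

Next we claim that, for every integer $0\le s'\le h$,
\begin{equation}\label{Mlow}
M_h(z,\theta)\ge2^{-b_-s'-\Phi(h-s',\omega)-o(m)}.
\end{equation}
Choose an integer $r=O(\log m)$ with $(1-\theta_0)^{2^r}\le2^{-m-1}$, and put $r_0=\log\log(1/\theta_0)$. If $h-s'<r$ or $\omega<r+r_0$, then $\Phi(h-s',\omega)=h-s'-o(m)$. In that case the claim follows from $M_h(z,\theta)\ge u_h(z)/2$ and \eqref{rates}.

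Otherwise, \eqref{tail} and its mirror image under \eqref{mirror} give $\Pr(\theta_0<Z_{s'}<1-\theta_0)\ge u_{s'}(z)$. On this event, require the next $r$ steps to be plus steps. This ensures $Z_h\le1/2$, since each later step at most doubles $Z$. Require also that at most $\omega-r-r_0$ of the remaining steps are plus steps. This ensures $Z_h>\theta_0^{2^{\omega-r_0}}=\theta$. Thus
\[
M_h(z,\theta)\ge\tfrac12\,u_{s'}(z)\,2^{-r}B(h-s'-r,\;\omega-r-r_0),
\]
which proves \eqref{Mlow}.

Let $s$ attain $\Lambda$, and put $\beta=h/m\le0.97$ and $s'=\lfloor\beta s\rfloor$. Homogeneity and monotonicity give $\Phi(\beta(m-s),\omega)\le\beta\Phi(m-s,\omega)$. Since $0.97\,b_-/b_+<0.995$, \eqref{Mlow} yields $M_h(z,\theta)\ge2^{-0.995\Lambda-o(m)}$. Comparing with \eqref{Mup} and using $\Lambda\ge cm$ completes the proof.
\end{proof}

If a design avoids the situation of Lemma~\ref{light}, it leaves capacity unused in an initial block.

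\begin{lemma}\label{prefix}
Suppose that $k/n\to R\in(0,1)$, $\epsilon_d\to1-R$, and $Z_i(\epsilon_d)\le\theta_0$ for all $i\in\cA$. Put $\epsilon_n=1-k/n$. For large $n$, there is a block $\cB=[{-}^j]$ such that
\[
|\cA\cap\cB|\le\sum_{i\in\cB}\big(1-Z_i(\epsilon_n)\big)-n^{0.67}.
\]
\end{lemma}
\begin{proof}
Let $\theta=\max_{i\in\cA}Z_i(\epsilon_d)$, $\omega=\log\log(1/\theta)$, and $\Delta=\epsilon_n-\epsilon_d=o(1)$. The set $\cA$ contains every index with parameter at most $\theta/2$ and none with parameter above $\theta$. By \eqref{chain},
\begin{equation}\label{Delta}
0\le\Delta\le M_m(\epsilon_d,\theta/2).
\end{equation}

Choose $j\ge1$ so that $y\triangleq(1-\epsilon_d)^{2^j}=2^{-t}$ with $0.03m\le t<0.06m$. Then $2^j=O(m)$, so $|\cB|\ge cn/m$. The average of $1-Z_i(\epsilon_n)$ over $\cB$ is
\[
y'=(1-\epsilon_n)^{2^j}=y\Big(1-\frac{\Delta}{1-\epsilon_d}\Big)^{2^j}.
\]
Thus $y'\ge y(1-Cm\Delta)$ and $y'=yn^{-o(1)}$.

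Start the polarization process at $1-y$. The fraction of $\cB$ lying in $\cA$ is at most $P\triangleq\Pr(Z_{m-j}\le\theta)$. It suffices to prove that $y'-P\ge n^{-0.325}$. Let $\sigma$ be the first time with $Z_\sigma\le1/2$. Then $Z_\sigma\in[1/4,1/2]$. The martingale $1-Z$ at most doubles in a step, so $\sigma\ge t-1$, and $\Pr(\sigma<\infty)\le2y$.

Suppose first that $\omega\ge0.49m$. To reach $\theta$ after time $\sigma$, the process needs at least $\omega-1$ plus steps among at most $m-t\le0.97m$ steps. By Hoeffding's inequality, $P\le2yn^{-c}\le y'/2$. Hence $y'-P\ge n^{-0.06-o(1)}$.

Now suppose that $\omega<0.49m$. By the martingale and Markov properties,
\[
y-P=\E\big[\gamma_{m-j-\sigma}(Z_\sigma,\theta);\,\sigma\le m-j\big]+\E\big[1-Z_{m-j};\,\sigma>m-j\big].
\]
Both integrands are nonnegative, since Lemma~\ref{mass} holds at every depth for starting points in $[1/4,1/2]$. Keep only the path consisting of plus steps up to time $\sigma$. It has $\sigma\le\lceil t\rceil$, and hence probability at least $y/2$. Therefore
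\[
y-P\ge\tfrac13\,y\,M_h(z,\theta)
\]
for some $z\in[1/4,1/2]$ and some $h\le m-t\le0.97m$. By \eqref{Delta} and Lemma~\ref{short}, $Cm\Delta\le M_h(z,\theta)/6$ for large $n$. Using \eqref{chain} and \eqref{rates}, we conclude that
\[
y'-P\ge\tfrac16\,y\,M_h(z,\theta)\ge c\,2^{-t-b_-(m-t)}\ge n^{-0.325},
\]
where the last step uses $0.06+0.94\,b_-<0.3243$.
\end{proof}

\begin{theorem}[Design Parameters Tending to $1-R$]\label{tuned}
Fix $R\in(0,1)$. For every sequence of design parameters $\epsilon_d\to1-R$ and all sufficiently large $n$,
\[
P_e^{\ML}\big(1-R-n^{-1/3}\big)\ge\theta_0^2/8\qquad\text{and}\qquad g^{\ML}\ge c\,n^{-1/3}.
\]
On the other hand, the choice $\epsilon_d=1-R-n^{-0.27}$ gives $g^{\SC}=O(n^{-0.27})$.
\end{theorem}
\begin{proof}
Put $x=\epsilon-n^{-1/3}$. The bound on $g^{\ML}$ follows from the bound on $P_e^{\ML}(x)$ by \eqref{gap} and monotonicity. To prove the latter, we distinguish two cases for each $n$.

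Suppose that $\cA$ contains an index with $Z_i(\epsilon_d)>\theta_0$ and omits an index with $Z_i(\epsilon_d)<1-\theta_0$. Then $\Pr(Z_m\le\theta_0)\le k/n\le\Pr(Z_m<1-\theta_0)$ for the process started at $\epsilon_d$. By \eqref{chain}, \eqref{mirror}, and \eqref{rates}, $|\epsilon_d-\epsilon|=O(n^{-1/4})$. Apply Lemma~\ref{light} with $t=\min\{1,x/\epsilon_d\}$. Since $t^w\to1$, we get $P_e^{\ML}(x)\ge\theta_0^2/8$.

In the remaining case, there is a final segment $\cJ$ of indices with
\begin{equation}\label{over}
|\cA\cap\cJ|\ge\sum_{i\in\cJ}\big(1-Z_i(\epsilon_n)\big)+n^{0.67}.
\end{equation}
If all information indices have $Z_i(\epsilon_d)\le\theta_0$, take the complement of the block in Lemma~\ref{prefix} and use $\sum_i(1-Z_i(\epsilon_n))=k$. If all frozen indices have $Z_i(\epsilon_d)\ge1-\theta_0$, then by \eqref{mirror} the set $\{\bar\imath:i\notin\cA\}$ satisfies the hypotheses of Lemma~\ref{prefix}, with size $n-k$ and design parameter $1-\epsilon_d$. The conclusion of that lemma is then \eqref{over} for $\cJ=[{+}^j]$.

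Consider the rank of the rows in $\cJ$ restricted to the unerased columns. It equals the number of unerased indices in $\cJ$, so its mean over ${\rm BEC}(x)$ is $\sum_{i\in\cJ}(1-Z_i(x))$. Erasing one column changes the rank by at most one. Its mean therefore differs from the sum in \eqref{over} by at most $n|x-\epsilon_n|\le n^{2/3}+1$. By the bounded differences inequality, the rank is less than $|\cA\cap\cJ|$ with probability $1-o(1)$. On that event ML decoding fails. Hence $P_e^{\ML}(x)=1-o(1)$.

Finally, let $\epsilon_d=\epsilon-n^{-0.27}$. By \eqref{chain} and \eqref{rates}, $\gamma_m(\epsilon_d,n^{-3})\le Cm^2n^{-b_+}\le n^{-0.27}$ for large $n$. At least $k$ indices thus have $Z_i(\epsilon_d)\le n^{-3}$, so $P_e^{\SC}(\epsilon_d)\le n^{-2}$. The last assertion follows from \eqref{gapup}.
\end{proof}

\section{Conclusion}
For polar codes with the $2\times2$ kernel designed for the transmission channel, and for a fixed error probability below a universal constant, we showed that ML decoding reduces the gap to capacity by at most a factor $O(\log^2n)$. In this regime, a better scaling exponent requires a change in the kernel or in the selection of the information set. A better decoder and dynamic frozen bits are not enough. In coded computing, the design $\epsilon_d=1-R$ approaches the MDS execution time only logarithmically. A small shift of the design parameter gives polynomial convergence, but no design tending to $1-R$ matches binary random linear codes.

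Our results do not cover error probabilities above $p_1$, apart from Remark~2, or design parameters bounded away from $1-R$, such as the value $0.1$ used for short lengths in \cite{jsm}. They also compare the ML and SC exponents without establishing the existence or value of a common limit.

\end{document}
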